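\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1][Proof]{\noindent{\em #1.\enspace}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}
\title{Rank-1 Games Have at Most $2^{n+o(n)}$ Nash Equilibria\\
With Separated Positive Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Call Nash equilibria of a bimatrix game $(A,B)$ separated if their
payoffs are positive and, for each of the two players, differ pairwise
by at least a fixed factor. We show that an $n\times n$ game where
$A+B$ has rank~1 has $O(2^n\log n)$ separated equilibria, and that it
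can have $2^n-1$. Without the rank condition there can be more than
$2.414^n$. If $A+B$ is nonnegative, a bound with base~2 holds for any
rank $o(n)$, for equilibria that are pairwise far from exchangeable. The
method also gives the extension complexity of certain $2^n$-gons up to
an additive constant. We do not bound the total number of equilibria.
\end{abstract}

\noindent
For large $n$, a nondegenerate $n\times n$ bimatrix game can have more
than $2.414^n$ Nash equilibria (von Stengel, 1999). It has at most about
$2.6^n$, by the Upper Bound Theorem for polytopes (McMullen, 1970;
Keiding, 1997). Kannan and Theobald (2010) proposed to classify games
$(A,B)$ by their {\em rank}, the rank of $A+B$. Games of rank~1 can be
solved in polynomial time but may have $2^n-1$ equilibria (von Stengel,
2012; Adsul, Garg, Mehta, Sohoni, and von Stengel, 2021), and von Stengel
(2012) asked if they can have more than~$2^n$. As far as we know, the
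published upper bounds that apply to these games make no use of the rank.

We prove a bound with base~2 for equilibria that both players can tell
apart by their payoffs. For $\rho>1$, a set of equilibria is
{\em $\rho$-separated} if all their payoffs are positive and if, for any
two of them and for each player, the larger of that player's two payoffs
is at least $\rho$ times the smaller.

\begin{theorem}
\label{t-main}
Let $(A,B)$ be an $m\times n$ game of rank~$1$, possibly degenerate, and
let $N=m+n$ and $\rho>1$. Then every $\rho$-separated set of Nash
equilibria of $(A,B)$ has at most
\[
20\,\Bigl\lceil \frac{4\log (2N)}{\log\rho}\Bigr\rceil\;2^{N/2}
\]
elements.
\end{theorem}

For $m=n$ this is $O(2^n\log n)$ if $\rho$ is fixed, and $O(2^n)$ if
$\rho\ge n$. For every $\rho$, games of rank~1 can have $2^n-1$ such
equilibria (Theorem~\ref{t-tight}), whereas general games can have more
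than $2.414^n$ for large even~$n$ (Theorem~\ref{t-general}). For
separated equilibria, the growth rate at rank~1 is therefore exactly~2,
and is smaller than that of general games. Theorem~\ref{t-rank} treats
higher rank under a different separation condition. We do not decide von
Stengel's question for equilibria that are not separated.

The proof starts from the following matrix. Let $(x_i,y_i)$ for
$1\le i\le M$ be equilibria with payoffs $u_i$ to the row player and
$v_i$ to the column player. With the all-one vector $\one$, the vectors
\[
f_i=(x_i,\ \one v_i-B\T x_i),\qquad g_i=(\one u_i-Ay_i,\ y_i)
\]
in $\reals^N$ are nonnegative, and
\begin{equation}
\label{regret}
s_{ij}=f_i\T g_j=u_j+v_i-x_i\T(A+B)y_j
\end{equation}
is the sum of what the two players gain by deviating optimally from
$(x_i,y_j)$. In particular, $s_{ii}=0$. Each of the $N$ coordinates can
distinguish equilibria by one bit. The next lemma gives a condition under
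which the entries $s_{ij}$ above and below the diagonal need essentially
different coordinates, so that $2\log_2M$ of them are required, up to an
additive constant.

\begin{lemma}
\label{l-count}
Let $f_i,g_i\in\reals^N$ be nonnegative for $1\le i\le M$, and let
$s_{ij}=f_i\T g_j$. Assume that $s_{ii}=0$, that $s_{ij}>0$ for
$|i-j|\ge3$, and that
\begin{equation}
\label{cross}
N^2\,s_{ij'}\,s_{i'j}<s_{ij}\,s_{i'j'}
\end{equation}
whenever $j\ge i+3$, $i'\ge j'+3$, and at least one of $i,j$ lies
strictly between $j'$ and $i'$. Then $M\le 5\cdot2^{N/2}$.
\end{lemma}

\pf
We only consider pairs $(i,j)$ with $|i-j|\ge3$, called {\em ascending}
if $i<j$ and {\em descending} if $i>j$. A coordinate $e$ {\em serves}
$(i,j)$ if $f_i(e)g_j(e)\ge s_{ij}/N$. Every pair is served by some~$e$.
In that case $f_i(e)>0$ and $g_j(e)>0$, and $f_j(e)=0$ because
$s_{jj}=0$.

Let $L\ge3$, and let $E_1,\ldots,E_M$ be sets of coordinates so that for
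$|i-j|\ge L$ some element of $E_i\cap E_j$ serves $(i,j)$ or $(j,i)$. We
claim that
\begin{equation}
\label{kraft}
\frac1M\sum_{i=1}^M|E_i|\ge\log_2M-\log_2L\,.
\end{equation}
Consider the subcube of $\{0,1\}^N$ in which each coordinate $e\in E_i$
is fixed, to~1 if $f_i(e)>0$ and to~0 otherwise. It contains the fraction
$2^{-|E_i|}$ of all points. The subcubes for $i$ and $j$ are disjoint if
$|i-j|\ge L$, and hence within each residue class modulo~$L$. So
$\sum_i2^{-|E_i|}\le L$, and (\ref{kraft}) follows by convexity.

Let $F_i$ be the set of coordinates that serve an ascending pair with $i$
as one of its two members. Then (\ref{kraft}) holds for $E_i=F_i$ and
$L=3$.

For a coordinate $e$, let $W_e$ be the union of the open real intervals
from $j'$ to $i'$ over all descending pairs $(i',j')$ served by~$e$. Let
$H_i=\{e\mid i\in W_e\}$. If $e$ serves both $(i,j)$ and $(i',j')$, then
\[
s_{ij'}\,s_{i'j}\ge f_i(e)g_{j'}(e)\,f_{i'}(e)g_j(e)\ge
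s_{ij}\,s_{i'j'}/N^2 .
\]
By (\ref{cross}), the sets $F_i$ and $H_i$ are therefore disjoint for
every~$i$.

The connected components of each $W_e$ are open intervals with integer
endpoints and length at least~3. Let $c_\ell$ be the number of components
of length~$\ell$, summed over all~$e$. Such a component contains $\ell-1$
integers and its closure contains $\ell+1$. For $L\ge3$, we apply
(\ref{kraft}) to the sets $E_i$ of those $e$ where $i$ is in the closure
of a component of $W_e$ of length at least~$L$. This gives
\begin{equation}
\label{tail}
\frac1M\sum_{\ell\ge L}(\ell+1)c_\ell\ge\log_2M-\log_2L\,.
\end{equation}
Let $w_3=1/2$ and $w_L=2/(L(L+1))$ for $L\ge4$. Then
$\sum_{L=3}^\ell w_L=(\ell-1)/(\ell+1)$, so the weights $w_L$ sum to~1,
and
\[
\sum_{L\ge3}w_L\ln L=\ln3+\sum_{L\ge4}\frac2L\ln\frac L{L-1}
\le\ln3+\sum_{L\ge4}\frac2{L(L-1)}=\ln3+\frac23<\ln 6\,.
\]
Multiplying (\ref{tail}) by $w_L$ and summing over $L$ shows
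\[
\frac1M\sum_{i=1}^M|H_i|=\frac1M\sum_{\ell\ge3}(\ell-1)c_\ell
\ge\log_2M-\log_26\,.
\]
Because $|F_i|+|H_i|\le N$, we obtain $N\ge2\log_2M-\log_218$, and
$\sqrt{18}<5$.
\qed

Condition (\ref{cross}) holds if $s_{ij}$ is the gap between a convex
function and its tangents, at points where both the value and the slope
grow quickly.

\begin{lemma}
\label{l-convex}
Let $f_i,g_i\in\reals^N$ be nonnegative for $1\le i\le M$, with
\begin{equation}
\label{gap}
s_{ij}=f_i\T g_j=v_i-v_j-\mu_j(\lambda_i-\lambda_j)
\end{equation}
for reals $\lambda_i$ and positive reals $\mu_i,v_i$. Let $K=4N^2$, and
assume $\mu_{i+1}\ge K\mu_i$ and $v_{i+1}\ge Kv_i$ for $1\le i<M$. Then
$M\le5\cdot2^{N/2}$.
\end{lemma}

\pf
By (\ref{gap}), for all $i,j,l$,
\begin{align}
\label{two}
s_{ij}+s_{ji}&=(\lambda_i-\lambda_j)(\mu_i-\mu_j)\,,\\
\label{three}
s_{ij}&=s_{il}+s_{lj}+(\lambda_l-\lambda_i)(\mu_j-\mu_l)\,.
\end{align}
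By (\ref{two}), $\lambda_i$ is nondecreasing in~$i$. So (\ref{three})
implies
\begin{equation}
\label{between}
s_{ij}\ge s_{lj}\qquad\hbox{if } i\le l\le j,\qquad\qquad
s_{ij}\ge s_{il}\qquad\hbox{if } j\le l\le i.
\end{equation}
For $i\le l<j$, equations (\ref{three}) and (\ref{two}) give
\begin{equation}
\label{grow}
s_{ij}\ge(K-1)\mu_l(\lambda_l-\lambda_i)\ge(K-1)(s_{il}+s_{li})\,.
\end{equation}
Below the diagonal we have
\begin{equation}
\label{below}
s_{ij}\le v_i\quad\hbox{if } i>j,\qquad\qquad
s_{ij}\ge v_i/2\quad\hbox{if } i\ge j+2.
\end{equation}
The first inequality is clear from (\ref{gap}). For the second, let
$l=j+1$. From $s_{il}\ge0$ we get $\mu_l(\lambda_i-\lambda_l)\le v_i$ and
thus $\mu_j(\lambda_i-\lambda_l)\le v_i/K$. From $s_{lj}\ge0$ we get
$v_j+\mu_j(\lambda_l-\lambda_j)\le v_l\le v_i/K$. Hence,
$s_{ij}\ge v_i(1-2/K)\ge v_i/2$. For $j\ge i+3$, it follows from
(\ref{grow}) with $l=j-1$ and (\ref{below}) that
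\begin{equation}
\label{above}
s_{ij}\ge(K-1)v_{j-1}/2\ge Kv_i\,.
\end{equation}
In particular, $s_{ij}>0$ for $|i-j|\ge3$.

Now let $i,j,i',j'$ be as in (\ref{cross}). Suppose first that $j'<j<i'$.
Then $s_{i'j}\le s_{i'j'}$ by (\ref{between}). Furthermore,
$s_{ij'}\le s_{ij}/(K-1)$, which holds by (\ref{grow}) if $j'\ge i$, and
by (\ref{below}) and (\ref{above}) if $j'<i$. The remaining case is
$j'<i<i'\le j$. Then $s_{i'j}\le s_{ij}$ by (\ref{between}), and
$s_{ij'}\le v_i\le v_{i'}/K\le2s_{i'j'}/K$ by (\ref{below}). In both
cases, $s_{ij'}\,s_{i'j}\le(2/K)\,s_{ij}\,s_{i'j'}$. This shows
(\ref{cross}), so Lemma~\ref{l-count} applies.
\qed

\pf[Proof of Theorem~\ref{t-main}]
Let $A+B=\alpha\beta\T$, and consider $M$ equilibria $(x_i,y_i)$ that are
$\rho$-separated. Let $\lambda_i=x_i\T\alpha$ and $\mu_i=\beta\T y_i$.
Then $\lambda_i\mu_i=u_i+v_i>0$, and (\ref{regret}) becomes
\begin{equation}
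\label{both}
0\le s_{ij}=v_i-v_j-\mu_j(\lambda_i-\lambda_j)
=u_j-u_i-\lambda_i(\mu_j-\mu_i)\,.
\end{equation}
After replacing $\alpha,\beta$ by $-\alpha,-\beta$ if necessary, at least
$M/2$ of the equilibria have $\lambda_i>0$ and $\mu_i>0$. We keep these
and sort them by increasing $\lambda_i\mu_i$. By (\ref{two}), which
follows from (\ref{both}), both $\lambda_i$ and $\mu_i$ are then
nondecreasing. By (\ref{both}), so are $u_i$ and $v_i$, which therefore
grow by at least the factor $\rho$ in each step.

Let $K=4N^2$ and $r=\lceil4\log(2N)/\log\rho\rceil$, so that
$\rho^r\ge K^2$, and keep only every $r$th equilibrium, starting with the
first. Now $u_i$, $v_i$, and their sum $\lambda_i\mu_i$ grow by at least
the factor $K^2$ in each step. So in each step $\lambda_i$ or $\mu_i$
grows by at least the factor~$K$. Exchanging the players if necessary,
this holds for $\mu_i$ in at least half of the steps. We keep the first
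equilibrium and the upper ends of these steps. At least $M/(4r)$
equilibria remain, and they fulfill the assumptions of
Lemma~\ref{l-convex}. Hence, $M\le20r\,2^{N/2}$.
\qed

The game of von Stengel (2012) does not show that Theorem~\ref{t-main} is
tight, because its equilibrium payoffs cover only a linear number of
orders of magnitude. The following game does. Like his, it is symmetric
and is solved by substitution in a triangular matrix.

\begin{theorem}
\label{t-tight}
Let $p>1$, let $R_i=p^{2^i-1}$ and $\alpha_i=1/(R_i-1)$ for
$1\le i\le n$, and let $A$ be the $n\times n$ matrix with entries
\[
a_{ij}=
\begin{cases}
2\alpha_i\alpha_j+\alpha_i & \hbox{if } j<i\\
\alpha_i^2 & \hbox{if } j=i\\
-\alpha_j & \hbox{if } j>i.
\end{cases}
\]
Then $(A,A\T)$ is a nondegenerate game of rank~$1$ with exactly $2^n-1$
Nash equilibria. They are symmetric and have the payoffs $1/(p^t-1)^2$
for $t=1,\ldots,2^n-1$, so they are $p^2$-separated.
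\end{theorem}

\pf
We have $A+A\T=2\alpha\alpha\T$. The matrix $U=A+\one\alpha\T$ gives the
row player the same best responses as~$A$. It is nonnegative and lower
triangular with a positive diagonal, so any mixed strategy $y$ can be
scaled so that $\max_i(Uy)_i=1$. For $y\ge0$ and $0\le i\le n$, let
\[
\xi_i=1+\sum_{j\le i}(1+\alpha_j)y_j\,,\qquad
\eta_i=1-\sum_{j\le i}\alpha_jy_j\,.
\]
Using $\alpha_iR_i=1+\alpha_i$, we obtain
\begin{equation}
\label{room}
1-(Uy)_i=\alpha_i\bigl(R_i\eta_{i-1}-\xi_{i-1}-(1+\alpha_i)y_i\bigr).
\end{equation}
Hence, $y_i\ge0$ and $(Uy)_i\le1$ place $(\xi_i,\eta_i)$ on the line
segment from $(\xi_{i-1},\eta_{i-1})$, where $y_i=0$, to its image
$(R_i\eta_{i-1},\,\xi_{i-1}/R_i)$, where $(Uy)_i=1$. This linear map sends
the point $z_t=(p^t,p^{-t})$ to $z_{2^i-1-t}$. Let $\Pi_i$ be the convex
hull of $z_0,\ldots,z_{2^i-1}$. Because $(\xi_0,\eta_0)=z_0$, induction
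shows that $(\xi_i,\eta_i)\in\Pi_i$ whenever $y\ge0$ and the first $i$
inequalities of $Uy\le\one$ hold. On $\Pi_{i-1}$ we have
$R_i\eta-\xi>0$, because $2^i-1-t>t$ for $t<2^{i-1}$.

So by (\ref{room}), if $Uy\le\one$ and $y_i=0$, then $(Uy)_i<1$. That is,
all pure best responses to a mixed strategy lie in its support. The game
is therefore nondegenerate, and both strategies of an equilibrium have
the same support~$S$. For each nonempty $S$, the conditions $(Uy)_i=1$
for $i\in S$ and $y_i=0$ for $i\notin S$ determine $y_1,\ldots,y_n$ in
turn, with $y_i>0$ for $i\in S$ and $Uy\le\one$. This gives exactly one
equilibrium for~$S$, which is symmetric.

For this $y$ we have $(\xi_n,\eta_n)=z_t$, where $t$ is obtained from~0 by
replacing $t$ with $2^i-1-t$ for each $i\in S$ in increasing order. This
is a bijection between the nonempty sets $S$ and the numbers
$1,\ldots,2^n-1$. Finally, $\alpha\T y=1-p^{-t}$ and
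$\one\T y=p^t+p^{-t}-2$, so the equilibrium payoff is
$(\alpha\T y/\one\T y)^2=1/(p^t-1)^2$.
\qed

Separation by itself does not force the base~2. The next proof uses the
equilibrium supports of von Stengel (1999), and only changes the points
that define his cyclic polytopes.

\begin{theorem}
\label{t-general}
There is a constant $c>0$ so that for every $\rho>1$ and even $n\ge4$,
some nondegenerate $n\times n$ game has at least
$c\,(1+\sqrt2)^n/\sqrt n$ Nash equilibria that are $\rho$-separated.
\end{theorem}

\pf
Let $R=2^{2n+1}\rho$ and $T_l=R^{3^l}$ for $1\le l\le n$. We define two
lists of nodes by
\[
t_{2l-1}=T_l,\quad t_{2l}=2T_l,\qquad
t'_{2l-1}=1/T_l,\quad t'_{2l}=2/T_l\,.
\]
The rows of the game are $i=1,\ldots,n$, and its columns are
$j=n+1,\ldots,2n$. Let $\kappa_1,\ldots,\kappa_{2n}$ be positive numbers,
to be chosen later.

Let $\omega(z)=\prod_{i\le n}(z-t_i)$, which is positive at $t_j$ for
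$j>n$, and let $L_1,\ldots,L_n$ be the Lagrange polynomials for
$t_1,\ldots,t_n$. Let $B$ have the entries
$-L_i(t_j)/(\kappa_i\,\omega(t_j))$. A polynomial $P$ of degree at most
$n$ corresponds bijectively to the pair $(x,v)$ where $v$ is its
coefficient of $z^n$ and $x_i=\kappa_iP(t_i)$. Then
$P=v\,\omega+\sum_iP(t_i)L_i$, and therefore
\[
v-(B\T x)_j=P(t_j)/\omega(t_j)\,.
\]
In the same way, we define $A$ by interpolation at the $n$ smallest nodes
$t'_{n+1},\ldots,t'_{2n}$. A polynomial $Q$ then corresponds to $(y,u)$
with $y_j=\kappa_jQ(t'_j)$, and $u-(Ay)_i$ is a positive multiple of
$Q(t'_i)$. The game is nondegenerate because a nonzero polynomial of
degree at most $n$ has at most $n$ roots.

Consider the bit strings of length $2n$ with $n$ ones that are composed
of blocks $00$, $11$, and $0110$, with first block $00$ and last
block~$11$. Reading the other blocks as steps $(1,0)$, $(0,1)$, and
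$(1,1)$, these strings correspond to the lattice paths from $(0,0)$ to
$(n/2-1,n/2-1)$. Their number is a central Delannoy number, of order
$(1+\sqrt2)^n/\sqrt n$. For such a string, with ones in the set $Z$ of
positions, let
\[
P(z)=\prod_{e\in Z}(z-t_e),\qquad Q(z)=\prod_{e\notin Z}(z-t'_e).
\]
The roots of $P$ come in pairs of adjacent nodes of the first list, and
those of $Q$ in pairs of adjacent nodes of the second list. So
$P(t_e)\ge0$, $Q(t'_e)\ge0$, and $P(t_e)Q(t'_e)=0$ for all~$e$. Moreover,
$x_1>0$ and $y_{2n}>0$. Hence, $x$ and $y$ are, after scaling, a Nash
equilibrium with payoffs $1/\one\T y$ and $1/\one\T x$.

Let $\kappa_1=\kappa_{2n}=1$, and choose the other $\kappa_e$ so small
that $\one\T x\le2x_1$ and $\one\T y\le2y_{2n}$ for all these strings.
Let $d_l$ be the number of ones in positions $2l-1$ and $2l$, and let
$\zeta=\sum_ld_l3^l$ and $\zeta^*=\sum_l2\cdot3^l$. Different strings have
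different~$\zeta$. For $e\in\{2l-1,2l\}$, the factor $|t_1-t_e|$ of
$x_1=P(t_1)$ is within a factor~2 of $T_l$ if $e\in Z$, and the factor
$|t'_{2n}-t'_e|$ of $y_{2n}=Q(t'_{2n})$ is within a factor~2 of $1/T_l$ if
$e\notin Z$. So both $\one\T x/R^\zeta$ and $\one\T y/R^{\zeta-\zeta^*}$
lie between $2^{-n}$ and $2^{n+1}$. By the choice of $R$, the equilibria
are $\rho$-separated.
\qed

For higher rank, we compare equilibria by what happens when the players
miscoordinate. Let $A+B\ge0$ and $0<\eps<1$. We call two equilibria
$(x_i,y_i)$ and $(x_j,y_j)$ {\em $\eps$-incompatible} if, in
(\ref{regret}),
\[
s_{ij}>\eps(u_j+v_i)\qquad\hbox{and}\qquad s_{ji}>\eps(u_i+v_j).
\]
That is, neither $(x_i,y_j)$ nor $(x_j,y_i)$ is an approximate equilibrium
with relative error~$\eps$, in the sense of Kannan and Theobald (2010). In
a zero-sum game, all equilibria are exchangeable and no two are
incompatible. For fixed $\eps$, the next theorem shows that the maximal
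number of pairwise incompatible equilibria is $2^{n+o(n)}$ for
$n\times n$ games whose rank is bounded by a positive function of order
$o(n)$.

\begin{theorem}
\label{t-rank}
Let $0<\eps<1$.

\noindent
{\rm(a)} An $m\times n$ game of rank $k$ with $A+B\ge0$ and $N=m+n$ has
at most
\[
1+20\log_2(4N/\eps)\,(7/\eps)^{k+2}\,2^{N/2}
\]
pairwise $\eps$-incompatible Nash equilibria.

\noindent
{\rm(b)} For $p\ge2/(1-\eps)$, the $2^n-1$ equilibria in
Theorem~\ref{t-tight} are pairwise $\eps$-incompatible.

\noindent
{\rm(c)} If $\eps$ is sufficiently small, then for infinitely many $n$
some $n\times n$ game with nonnegative payoffs has at least $2.41^n$
pairwise $\eps$-incompatible equilibria.
\end{theorem}

\pf
(a) Consider $M$ such equilibria. We have $0\le s_{ij}\le u_j+v_i$ for all
$i,j$. After subtracting $\min_ju_j$ from all entries of $A$ and adding it
to those of $B$, all $u_i$ and $v_i$ are therefore nonnegative. Because
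$u_j+v_i>0$ for $i\ne j$, at most one equilibrium has $u_i=v_i=0$, and we
discard it. Let $K=4N^2/\eps^2$, and assign to equilibrium $i$ the
interval
\[
I_i=[\,\min(u_i,v_i),\ K\max(u_i,v_i)\,].
\]
We claim that no point $\theta$ lies in more than
$D=4\log_2(4N/\eps)(7/\eps)^{k+2}$ of these intervals. We may assume
$\theta>0$, because their right endpoints are positive. Consider those
that contain $\theta$ and have $u_i\le v_i$, so that
$u_i\le\theta\le Kv_i$. We divide them into one class where
$v_i\ge\theta$, and the classes where $2^{-h}\theta\le v_i<2^{1-h}\theta$
for $1\le h\le\lceil\log_2K\rceil$. These are at most $2\log_2(4N/\eps)$
classes, and $u_j\le2v_i$ for any $i,j$ in the same class. The matrix of
the $s_{ij}/v_i$ for $i,j$ in one class has rank at most $k+2$ and entries
in $[0,3]$. Its diagonal is zero, and its other entries exceed~$\eps$. Its
rows are therefore more than $\eps$ apart in the maximum norm. By
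comparing volumes in the row space, there are at most
$(1+6/\eps)^{k+2}\le(7/\eps)^{k+2}$ rows. The case $u_i>v_i$ is symmetric,
which proves the claim.

Intervals that cover no point more than $D$ times can be divided into at
most $D$ families of disjoint intervals. So at least $(M-1)/D$ of the
equilibria can be numbered so that
$\min(u_j,v_j)>K\max(u_i,v_i)$ for $i<j$. If $i,j,i',j'$ are as in
(\ref{cross}), then $\max(i,j')<\min(j,i')$, and hence
\[
s_{ij'}\,s_{i'j}\le\frac{2\min(u_j,v_{i'})}K\cdot2\max(u_j,v_{i'})
=\frac{\eps^2u_jv_{i'}}{N^2}<\frac{s_{ij}\,s_{i'j'}}{N^2}\,.
\]
By Lemma~\ref{l-count}, $(M-1)/D\le5\cdot2^{N/2}$.

(b) Two equilibria have payoffs $\lambda^2$ and $\nu^2$ with
$\lambda>p\nu>0$. If the players miscoordinate, their total payoff is
$2\lambda\nu<(2/p)(\lambda^2+\nu^2)\le(1-\eps)(\lambda^2+\nu^2)$.

(c) By Theorem~\ref{t-general}, for some $d$ there is a nondegenerate
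$d\times d$ game $(A,B)$ with more than $2.414^d$ equilibria, whose
payoffs we may take to be positive. Scale each equilibrium $(x,y)$ so that
$Ay$ and $B\T x$ have largest entry~1. In the block diagonal game with $h$
copies of $(A,B)$, any concatenation of $h$ scaled equilibria defines an
equilibrium. For two concatenations with blocks $(x_b,y_b)$ and
$(x'_b,y'_b)$, the ratio $s_{ij}/(u_j+v_i)$ equals
\[
\sum_{b=1}^h\bigl(x_b\T(\one-Ay'_b)+(\one-B\T x_b)\T y'_b\bigr)
\Bigm/\sum_{b=1}^h\bigl(\one\T x_b+\one\T y'_b\bigr).
\]
In a nondegenerate game, a mixed strategy belongs to at most one
equilibrium. So the $b$th term of the numerator is positive if the
concatenations differ in block~$b$. The ratio is therefore at least a
positive constant, independent of $h$, times the fraction of blocks in
which they differ. By the Gilbert--Varshamov bound, for some $\delta>0$
and all large $h$ there are at least $2.41^{dh}$ concatenations that
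differ pairwise in at least $\delta h$ blocks.
\qed

The equilibria of a rank-1 game lie on the solution path of a
parameterized linear program (Adsul et al., 2021), and such a path may
have exponentially many segments (Murty, 1980). Lemma~\ref{l-convex}
limits how often the optimal value and its slope can both be multiplied by
a large factor along the path. It also applies to the {\em extension
complexity} of a polygon, the least number of inequalities of a polyhedron
that projects onto it.

\begin{corollary}
\label{c-polygon}
Let $p>1$, let $n\ge2$, and let $\Pi_n$ be the polygon with the $2^n$
vertices $(p^t,p^{-t})$ for $0\le t<2^n$. Its extension complexity is at
most $2n$ and at least $2n-2\log_2(5r)$, where
$r=\lceil\log(16n^2)/\log p\rceil$. For $p\ge16n^2$, it is at least
$2n-4$.
\end{corollary}

\pf
By the proof of Theorem~\ref{t-tight}, the affine map
$y\mapsto(\xi_n,\eta_n)$ sends the polytope
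$\{y\mid y\ge0,\ Uy\le\one\}$ onto $\Pi_n$. Conversely, suppose that a
polyhedron with $N\le2n$ inequalities projects onto $\Pi_n$. Take every
$r$th vertex, written as $(\tau_i,1/\tau_i)$ with
$\tau_{i+1}\ge4N^2\tau_i$. Let $f_i$ be $\tau_i$ times the vector of
slacks of a point of the polyhedron above that vertex. The function
$\xi+\tau_j^2\eta-2\tau_j$ has minimum zero on $\Pi_n$. By linear
programming duality, it is a combination of the $N$ slacks with a
nonnegative coefficient vector $g_j$. Hence,
$f_i\T g_j=(\tau_i-\tau_j)^2$, which is (\ref{gap}) with $v_i=\tau_i^2$,
$\mu_i=2\tau_i$, and $\lambda_i=\tau_i$. By Lemma~\ref{l-convex},
$2^n/r\le5\cdot2^{N/2}$.
\qed

The passage from a projection to a nonnegative factorization is due to
Yannakakis (1991). The repeated reflection of a polygon, used here in
Theorem~\ref{t-tight}, is the method of Ben-Tal and Nemirovski (2001) and
Kaibel and Pashkovich (2011) for regular polygons. For the regular
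$M$-gon, the known bounds are asymptotically $1.44\log_2M$ and $2\log_2M$,
where the lower bound comes from the Upper Bound Theorem (Goucha, Gouveia,
and Silva, 2017; Vandaele, Gillis, and Glineur, 2017). We know of no
earlier family of polygons with logarithmic extension complexity for which
the leading constant has been determined. The count of disjoint subcubes
in (\ref{kraft}) is the standard proof of a set-pair inequality in the
tradition of Bollob\'as (1965) and Tuza (1987). What is added in
Lemma~\ref{l-count} is that two such counts use disjoint coordinates.

Quint and Shubik (1997) conjectured that no nondegenerate $n\times n$ game
has more than $2^n-1$ equilibria. This is true for $n\le5$ and false for
larger $n$ (see Ickstadt, Theobald, and von Stengel, 2024), and it holds
for tropical games (Allamigeon, Gaubert, and Meunier, 2023).
Theorems~\ref{t-main} and~\ref{t-rank} recover the base~2 of that
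conjecture for ordinary games of low rank, under their separation
conditions.

These conditions are real restrictions. Like the Upper Bound Theorem, our
bounds do not depend on the size of the numbers in the game. But for fixed
$\rho$, exponentially many $\rho$-separated equilibria require payoffs
with exponentially many digits, as in Theorems~\ref{t-tight}
and~\ref{t-general}. For the set of all equilibria, Theorem~\ref{t-main}
with $\rho$ close to~1 gives only the following. If $\gamma>2$ is fixed
and an $n\times n$ game of rank~1 has $\gamma^n$ equilibria with positive
payoffs, then two of them give one of the players payoffs with a relative
difference of at most $O((2/\gamma)^n\log n)$.

We leave open whether the total number of equilibria of nondegenerate
$n\times n$ games of rank~1 grows at a smaller exponential rate than that
of general games.

\section*{References}
\frenchspacing
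\small
\setlength{\parindent}{-1.8em}
\setlength{\leftskip}{1.8em}
\setlength{\parskip}{.6ex}

\noindent\hspace*{-1.8em}%
Adsul, B., J. Garg, R. Mehta, M. Sohoni, and B. von Stengel (2021),
Fast algorithms for rank-1 bimatrix games.
Operations Research 69, 613--631.

Allamigeon, X., S. Gaubert, and F. Meunier (2023),
Tropical complementarity problems and Nash equilibria.
SIAM J. Discrete Mathematics 37, 1645--1665.

Ben-Tal, A., and A. Nemirovski (2001),
On polyhedral approximations of the second-order cone.
Mathematics of Operations Research 26, 193--205.

Bollob\'as, B. (1965),
On generalized graphs.
Acta Mathematica Academiae Scientiarum Hungaricae 16, 447--452.

Goucha, A. P., J. Gouveia, and P. M. Silva (2017),
On ranks of regular polygons.
SIAM J. Discrete Mathematics 31; arXiv:1610.09868.

Ickstadt, C., T. Theobald, and B. von Stengel (2024),
A stable-set bound and maximal numbers of Nash equilibria in bimatrix
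games. arXiv:2411.12385.

Kaibel, V., and K. Pashkovich (2011),
Constructing extended formulations from reflection relations.
Proc. 15th IPCO, 287--300.

Kannan, R., and T. Theobald (2010),
Games of fixed rank: a hierarchy of bimatrix games.
Economic Theory 42, 157--173.

Keiding, H. (1997),
On the maximal number of Nash equilibria in an $n\times n$ bimatrix game.
Games and Economic Behavior 21, 148--160.

McMullen, P. (1970),
The maximum numbers of faces of a convex polytope.
Mathematika 17, 179--184.

Murty, K. G. (1980),
Computational complexity of parametric linear programming.
Mathematical Programming 19, 213--219.

Quint, T., and M. Shubik (1997),
A theorem on the number of Nash equilibria in a bimatrix game.
International J. Game Theory 26, 353--359.

Tuza, Zs. (1987),
Inequalities for two set systems with prescribed intersections.
Graphs and Combinatorics 3, 75--80.

Vandaele, A., N. Gillis, and F. Glineur (2017),
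On the linear extension complexity of regular $n$-gons.
Linear Algebra and its Applications 521, 217--239.

von~Stengel, B. (1999),
New maximal numbers of equilibria in bimatrix games.
Discrete and Computational Geometry 21, 557--568.

von~Stengel, B. (2012),
Rank-1 games with exponentially many Nash equilibria.
arXiv:1211.2405.

Yannakakis, M. (1991),
Expressing combinatorial optimization problems by linear programs.
J. Computer and System Sciences 43, 441--466.

\end{document}
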